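# A Short Proof of Approximate Robustness for Weighted Causal Triangulation

Claude

*Autonomous unpublished manuscript*

## Abstract

When several causal models are plausible, their identifying functionals can be averaged with weights that favor the models whose testable implications hold. Bhattacharya, Ocelli and Westling bounded the bias of such an average in terms of a discrimination factor, and bounded that factor from below when some model is correct and testable. We give a shorter proof of their theorem, with the same hypotheses and constants. We rescale the weights so that the *incorrect* models have total mass one. The first bound is then read off a single identity, and the second follows from comparing two models. The argument also determines when each bound is attained, and extends to correct models that are not testable.

## 1 Introduction

An observational study may offer several routes to one causal effect, such as covariate adjustment, a mediator, or an instrument. The analyst seldom knows which routes are sound. Drawing on several at once is known as *triangulation* (Lawlor et al., 2016).

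Bhattacharya et al. (2026) make this idea quantitative by weighting each model with a Gaussian kernel of a diagnostic parameter. Their main result, Theorem 1, shows that one correct and testable model suffices to control the bias, even when incorrect models outnumber it. Their proof, the only one we know of, is already elementary. It reaches the first bound through a five-step calculation with quotients of kernel sums. For the second, it writes out a ratio of exponential sums, estimates the numerator and denominator separately, and recombines them.

In this paper, we remove both quotient calculations by one choice of scale. The complete proof takes a few lines and appears in Appendix A.

**Contributions.** Our main contribution is the shorter proof. The theorem itself is due to Bhattacharya et al. (2026). As by-products, we obtain its equality cases and a version of its second bound that does not require testability.

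**Related work.** The ingredients are standard. The freedom to rescale exponential weights underlies the shifted softmax formula (Blanchard et al., 2021), and Liu et al. (2023, Lemma 4) use it to bound the distance between softmax and a hard maximum. Similar tail bounds appear in Edelman et al. (2022, Lemma B.7) and Rastegar (2026, Lemma 4.1), the latter by comparing weights in pairs. Our identity (4) is an instance of the law of total expectation, as is the head–tail identity for sparse attention in arXiv:2512.07647 (Theorem 5.2). In causal inference, Antonelli and Cefalu (2020) observe that an equally weighted average is no more biased than its worst member. García Meixide and Ríos Insua (2026) express the error of a weighted analysis as a weighted sum of discrepancies. We invoke none of these results. What we add is the choice of scale that serves both halves of the theorem.

## 2 Triangulation Preliminaries

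We use the setting of Bhattacharya et al. (2026). The target is a causal parameter $\theta$, and the candidate models are $\mathcal M_1,\dots,\mathcal M_K$. Each model comes with two real parameters of the observed data distribution. The identifying functional $\psi_k$ equals $\theta$ whenever $\mathcal M_k$ is correct. The diagnostic $\beta_k$ is chosen so that, under background assumptions $\mathcal A$, the equality $\beta_k=0$ implies that $\mathcal M_k$ is correct. A model is *correct and testable* if it is correct and has $\beta_k=0$.

For a bandwidth $a>0$, the triangulation functional is

$$
\psi=\sum_{k=1}^K w_k\psi_k,\qquad
w_k=\frac{\delta_a(\beta_k)}{\sum_{j=1}^K\delta_a(\beta_j)},\qquad
\delta_a(\beta)=\frac{e^{-\beta^2/a^2}}{a\sqrt\pi}. \tag{1}
$$

Let $\mathcal C$ index the correct models and $\mathcal I$ the remaining ones, and set

$$
D_a=\frac{\sum_{k\in\mathcal C}\delta_a(\beta_k)}{\sum_{k\in\mathcal I}\delta_a(\beta_k)},\qquad
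\varepsilon=\min_{k\in\mathcal I}|\beta_k|.
$$

These definitions presuppose $\mathcal I\neq\emptyset$, which we assume throughout. Otherwise every $\psi_k$ equals $\theta$, and so does $\psi$. The set $\mathcal C$ may be empty.

## 3 Motivating Scenario

**Which weights should sum to one?** Suppose $\mathcal M_1$ is correct and testable, $\mathcal M_2$ and $\mathcal M_3$ are incorrect, and the three kernel values are in the ratio $36:3:1$. Dividing by the total gives the usual weights $(0.9,\,0.075,\,0.025)$. Dividing by the total over the incorrect models gives $(9,\,3/4,\,1/4)$.

The second scale displays everything we need. Its first entry is $D_a=9$. The other two entries form a probability vector, and the bias of $\psi$ is one tenth of the corresponding average of the two incorrect models' biases. One of those two entries must be at least $1/2$. The first entry exceeds it by a ratio of kernel values, here $12$, so $D_a\geq 12/2$. The general proof consists of these same observations.

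## 4 New Proof of Robustness

We now state the result in full.

**Theorem 1** (Bhattacharya et al., 2026). *Under assumptions $\mathcal A$, the functional (1) satisfies*

$$
|\psi-\theta|\leq\frac{\max_k|\psi_k-\theta|}{1+D_a}. \tag{2}
$$

*If, in addition, some model is correct and testable, then*

$$
D_a\geq \frac{e^{\varepsilon^2/a^2}}{|\mathcal I|}. \tag{3}
$$

Appendix A gives the proof. It shows that $(1+D_a)(\psi-\theta)$ is *exactly* an average of the incorrect models' biases, so (2) says only that an average is no larger in magnitude than its largest term. For (3), the exponential comes from the kernel ratio between a testable model and the heaviest incorrect model. The factor $1/|\mathcal I|$ comes from the pigeonhole principle.

The assumptions $\mathcal A$ play no part in either inequality. They guarantee $\varepsilon>0$, so that (2) and (3) together give $\psi\to\theta$ as $a\to0$.

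## 5 Applying the Argument

We record two further consequences, proved in Appendix B. Neither is needed for Theorem 1.

### 5.1 Cases of Equality

**Proposition 1.** *Equality holds in (2) if and only if all incorrect models have the same value of $\psi_k$. When a correct and testable model exists, equality holds in (3) if and only if it is the only correct model and $|\beta_k|=\varepsilon$ for every $k\in\mathcal I$.*

Both bounds are therefore attained when a lone correct and testable model faces incorrect models that agree with one another and are equally hard to detect.

### 5.2 Correct but Untestable Models

**Proposition 2.** *For every $c\in\mathcal C$,*

$$
D_a\geq \frac{e^{(\varepsilon^2-\beta_c^2)/a^2}}{|\mathcal I|}.
$$

*In particular, $\psi\to\theta$ as $a\to0$ whenever some correct model has $|\beta_c|<\varepsilon$.*

This qualifies a remark in Section 4.1 of Bhattacharya et al. (2026). Without a correct and testable model, convergence to $\theta$ can fail, but it need not.

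## 6 Discussion and Conclusion

We proved the robustness theorem for weighted triangulation by measuring every weight against the total weight of the incorrect models. The proof rests on the same two facts as the original: correct models are unbiased, and the kernel decays away from zero. The gain is one of economy. On the new scale $D_a$ is a plain sum, the five-step calculation becomes one identity, and the ratio of exponential sums gives way to a comparison of two models. Like the original theorem, our results concern the population functional, and sampling error must be analyzed separately.

## Appendix A: Proof of Theorem 1

*Proof.* Give each model a mass $v_k$ proportional to $\delta_a(\beta_k)$, scaled so that the incorrect models have total mass $1$. The correct models then have total mass $D_a$, so $v_k=(1+D_a)w_k$. Since $\psi_k=\theta$ on $\mathcal C$,

$$
(1+D_a)(\psi-\theta)=\sum_{k\in\mathcal I}v_k(\psi_k-\theta). \tag{4}
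$$

The right side is an average of biases $\psi_k-\theta$, which gives (2).

The heaviest incorrect model $j$ has $v_j\geq1/|\mathcal I|$. Hence, if $c\in\mathcal C$ has $\beta_c=0$,

$$
D_a\;\geq\; v_c\;=\;e^{\beta_j^2/a^2}\,v_j\;\geq\; e^{\varepsilon^2/a^2}/|\mathcal I|, \tag{5}
$$

which is (3). ∎

## Appendix B: Proofs of Propositions 1 and 2

### Proof of Proposition 1

*Proof.* The masses in (4) are strictly positive and sum to one. The average therefore has magnitude $\max_k|\psi_k-\theta|$ exactly when all the biases being averaged coincide.

Equality in (3) forces equality throughout (5). Thus $D_a=v_c$, $v_j=1/|\mathcal I|$, and $|\beta_j|=\varepsilon$. The first condition gives $\mathcal C=\{c\}$, because every mass is positive. Since $j$ is the heaviest incorrect model, the second makes all masses on $\mathcal I$ equal. Hence $|\beta_k|=|\beta_j|=\varepsilon$ for all $k\in\mathcal I$. Conversely, the stated conditions make every step of (5) an equality. ∎

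### Proof of Proposition 2

*Proof.* For arbitrary $c\in\mathcal C$, the chain (5) becomes

$$
D_a\;\geq\; v_c\;=\;e^{(\beta_j^2-\beta_c^2)/a^2}\,v_j\;\geq\; e^{(\varepsilon^2-\beta_c^2)/a^2}/|\mathcal I|.
$$

If $|\beta_c|<\varepsilon$, the right side tends to infinity as $a\to0$, and (2) gives $\psi\to\theta$. ∎
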